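\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand\cube[1]{\{\pm1\}^{#1}}
\newcommand\Ex{\mathbb{E}}
\newcommand\domR{\mathbb{R}}
\newcommand\domZ{\mathbb{Z}}
\DeclareMathOperator\sgn{sign}
\DeclareMathOperator\dist{dist}

\begin{document}
\title{Binarized Neural Networks on Binary Inputs Are Not Universal at Linear Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Logic-based synthesis of binarized neural networks (BNNs) models each block as an arbitrary Boolean function and leaves its realization to training. We ask how wide a network must be for an exact realization to exist. We consider fully connected BNNs with $n$ binary inputs, weights $\pm1$ and arbitrary biases. Our main result is that, for large $n$, every first block with at most $cn\sqrt{\log^* n}$ neurons takes the same value on at least $2^{n/\log n}$ inputs. Consequently, BNNs of linear width and any depth compute neither the identity nor more than a vanishing fraction of the Boolean functions. If the weight $0$ is allowed, width $n+2$ suffices for every Boolean function. We also show that width $O(n\log^{3/2}n)$ suffices with weights $\pm1$. The same bounds hold for the number of Hamming balls, of arbitrary radii, needed to separate the vertices of the $n$-cube. The best bounds previously known to us for this number were $n$ and $O(n^{3/2})$. The lower bound combines a polynomial argument, partial coloring and the spread lemma.
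\end{abstract}

\section{Introduction}

Binarized neural networks (BNNs) restrict weights and activations to $\pm1$, which makes them cheap to run and suitable for formal methods~\cite{hubara,bdd}. Tao et al.~\cite{tao} proposed to synthesize them from specifications in a temporal logic, BLTL. Their procedure regards each block as an unknown Boolean function. A solver produces the dimensions of the blocks and a partial table for each of them, and the blocks are then trained to fit these tables.

An actual block is far from an arbitrary Boolean function. Each neuron reads every input with weight $\pm1$, so it cannot even copy one input bit. A specification with a narrow model in the logic may therefore have no narrow BNN. Since synthesis is meant to fix the architecture before training, the basic question is the following. \emph{Which width guarantees that every satisfiable input-output specification on $n$ bits is met by some BNN, of any depth?}

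Counting shows that $n$ neurons are needed in the first block. For networks that may use the weight $0$, linear width is enough. We prove that for BNNs no linear width is enough, and that a polylogarithmic factor more suffices.

The difficulty is to find two inputs that $\alpha n$ given neurons fail to distinguish, where $\alpha$ is a large constant. The neurons have many more output patterns than there are inputs, so the pigeonhole principle does not apply directly. The product of their affine forms has degree above $n$, so the polynomial method on the cube does not apply directly either. We get past this point with the spread lemma, which was developed for sunflowers and for thresholds of random structures.

Our contributions are as follows.
\begin{itemize}
\item We prove a lower bound of $\Omega(n\sqrt{\log^*n})$ on the width of fully connected BNNs that exactly compute the identity on $n$ bits, or a random Boolean function. It holds for every depth.
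\item We construct, for every map from $n$ bits to at most $n$ bits, a BNN of width $O(n\log^{3/2}n)$ and exponential depth that computes it.
\item We deduce a superlinear lower bound for non-adaptive ball search in the hypercube, and for binary identifying codes of every radius.
\end{itemize}
The two bounds do not match, and the lower bound takes effect only for extremely large $n$.

\smallskip\noindent{\bf Related Work.}
Yayla et al.~\cite{yayla} prove universality of fully connected BNNs on binary inputs with a hidden layer of $2^n$ neurons. A neuron with weights $\pm1$ is the indicator of a Hamming ball, so our question is close to that of identifying codes~\cite{kcl}. For radii near $n/2$ there are such codes of size $O(n^{3/2})$~\cite{elr,jl}, and the lower bound recorded in~\cite{jl} is the counting bound. Following a question of Katona, Kim et al.~\cite{kim} study search with balls of varying radii. They show that $n+O(\log n)$ \emph{adaptive} queries locate a vertex of the cube. For the weaker task of slicing all edges with bounded integer weights, linear lower bounds are known~\cite{sx}, and $n$ parallel hyperplanes suffice. Benedetti et al.~\cite{collision} study algorithms for finding collisions in random layers, whereas our theorem concerns every layer.

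We use several existing ideas. Lemma~\ref{lem:spread} is a weighted form of the spread lemma~\cite{alwz,fknp}, proved by the method of~\cite{mnsz}. Lemma~\ref{lem:deep} is a cube analogue, up to a constant, of the strong polarization inequality~\cite{mom}. Its first step is a spectral argument of the kind used for skew covers~\cite{ikv}. We also use the entropy method and partial coloring~\cite{spencer,lm}, and a counting argument in the style of sample compression~\cite{lw}. The upper bound is related to random hyperplane tessellations~\cite{pv}.

\smallskip\noindent{\bf Outline.}
Section~\ref{sec:prelim} fixes the model and the tools, and Section~\ref{sec:results} states the results. Section~\ref{sec:avoid} proves a statement about sums of independent random vectors. Section~\ref{sec:lower} uses it to prove the lower bound. Section~\ref{sec:upper} gives the construction, and Section~\ref{sec:con} concludes.

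\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the binary logarithm and $\log^*$ for its iterated version. Entropy is measured in nats. The letters $c,C$ denote positive absolute constants that may change between occurrences. A \emph{box of side $\gamma$} is a product of closed intervals of length $\gamma$. For weights $\pi_e$ and a finite set $S$, let $\pi^S=\prod_{e\in S}\pi_e$. A \emph{$y$-random set} contains each element $e$ independently with probability $y_e$. All random objects take finitely many values, and a \emph{value} is one of positive probability.

A \emph{neuron} on $\cube n$ is a function $\sgn(w\cdot x-t)$ with $w\in\cube n$ and $t\in\domR$. This covers a binary linear layer followed by batch normalization and binarization~\cite{bdd}. We may take $t$ to be an integer with $t\not\equiv n\pmod 2$, so that ties do not occur. A \emph{block} is a tuple of neurons, and a \emph{BNN} is a composition of blocks. Its \emph{width} is the largest number of neurons in a block. A \emph{cell} of a block is the preimage of one output.

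We use the following known facts.
\begin{description}
\item[(F1)] Let $Q$ be a polynomial of degree at most $m$ in uniformly random signs, and let $Q^e$ be $Q$ with sign $e$ flipped. Then $\sum_e\Ex(Q-Q^e)^2\le4m\Ex Q^2$ and $\Ex Q^4\le9^m(\Ex Q^2)^2$~\cite{od}.
\item[(F2)] Let $Y$ be a sum of at most $2N$ independent uniform signs. The integer nearest to $Y/(2\lambda\sqrt N)$ has entropy at most $Ce^{-c\lambda^2}$ if $\lambda\ge1$, and at most $C\ln(2/\lambda)$ if $\lambda\le1$. The sign of $Y-t$ has entropy at most $Ce^{-ct^2/N}$. These are standard consequences of Hoeffding's inequality, cf.~\cite{spencer}. Two independent copies of a variable of entropy $h$ agree with probability at least $e^{-h}$.
\item[(F3)] Let $x\in[-1,1]^N$, $v_i\in\domR^N$ and $c_i\ge0$, with $\sum_ie^{-c_i^2/16}\le N/16$. Then some $x'\in[-1,1]^N$ has at least $N/2$ coordinates in $\{\pm1\}$ and satisfies $|v_i\cdot(x'-x)|\le c_i\|v_i\|_2$ for all $i$~\cite{lm}.
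\item[(F4)] A matrix with singular values $s_1\ge s_2\ge\cdots$ has a set of at most $2k$ columns such that the squared distances of all columns from their span sum to at most $2\sum_{i>k}s_i^2$~\cite{gs}.
\item[(F5)] If $\Pi$ is an orthogonal projection of rank $k$ and $z$ is a uniform sign vector, then $\Pr(\|\Pi z-y\|_2<\sqrt k/2)\le2e^{-ck}$ for every $y$~\cite{rv}.
\end{description}

\section{The Width of Universal BNNs}\label{sec:results}

\begin{theorem}\label{thm:lower}
There are $c>0$ and $n_0$ such that, for $n\ge n_0$, every block on $\cube n$ with at most $cn\sqrt{\log^*n}$ neurons has a cell with at least $2^{n/\log n}$ points.
\end{theorem}

\begin{theorem}\label{thm:upper}
For $n\ge2$ there is an injective block on $\cube n$ with $O(n\log^{3/2}n)$ neurons. Every map $\cube n\to\cube{n'}$ is computed by a BNN of width $O(n\log^{3/2}n+n')$ with $2^n+2$ blocks. If the weight $0$ is also allowed, width $n+n'+1$ suffices.
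\end{theorem}

\begin{corollary}\label{cor:bnn}
For $n\ge n_0$, no BNN of width at most $cn\sqrt{\log^*n}$ computes an injective map on $\cube n$. The fraction of functions $\cube n\to\{\pm1\}$ computed by such BNNs tends to $0$.
\end{corollary}
\begin{proof}
The output is constant on every cell of the first block. There are at most $2^{O(n^3)}$ first blocks of this width. For each of them, a random function is constant on the largest cell with probability at most $2^{1-2^{n/\log n}}$.\qed
\end{proof}

The proof allows everything after the first block to be an arbitrary function of that block's output. In particular, the form of the output block is irrelevant. As an example, consider the BLTL formula $\forall x\in\mathbb B^n.\ \rhd^kx=x$, which says that the first $k\ge1$ blocks reproduce every input. It has a model of width $n$ in the semantics of~\cite{tao}, but no BNN of linear width satisfies it when $n$ is large.

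The Hamming ball with center $w$ and radius $\varrho$ is $\{x:w\cdot x\ge n-2\varrho\}$. The theorems therefore also give the following.

\begin{corollary}
The least number of Hamming balls, of arbitrary radii, that separate all vertices of the $n$-cube is $\Omega(n\sqrt{\log^*n})$ and $O(n\log^{3/2}n)$. The lower bound applies to identifying codes of every radius.
\end{corollary}

We briefly describe the proof of Theorem~\ref{thm:lower}. The aim is to fix all but $N$ coordinates so that far fewer than $N$ neurons remain undecided. We start from a point of the solid cube that is close to few of the hyperplanes, and we round it. Rounding can preserve the distances to the few nearby hyperplanes, but not to all the others. To deal with the others, we reserve small groups of coordinates. Each group supplies a random perturbation that hardly affects the nearby hyperplanes. The next section shows that these perturbations can be chosen to keep us away from almost all the others.

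\section{Avoiding Thin Slabs}\label{sec:avoid}

Let $L$ be an integer exceeding a large absolute constant. For $1\le i\le8$ put
\[
L_i=L^{5^{i-1}},\qquad\gamma_i=2^{-3L_i},\qquad p_i=e^{-\sqrt{L_i}},\qquad k_i=2^{-5L_i}n.
\]
Let $r=6L_8$ and $\delta=\gamma_7/10$. Assume that $n\ge2^r$ and $n\le m\le Ln$, so that $m\le2^rk_8$. The numerical inequalities below follow from two observations: $r$ is at most a fixed power of $L$, and $p_{i+1}=\exp(-L_i^{5/2})$.

Let $R$ be a set of at most $m$ \emph{rows}. A random vector in $\domR^R$ is \emph{$(\gamma,p,k)$-spread} if, for each $S\subseteq R$ with $|S|\le k$, its restriction to $S$ lies in any given box of side $\gamma$ with probability at most $p^{|S|}$. Adding an independent vector preserves this property.

\begin{proposition}\label{prop:avoid}
Let $G_1,\dots,G_7$ be independent random vectors in $\domR^R$ such that $G_i$ is $(\gamma_i,p_i,k_i)$-spread and $\|G_i\|_\infty\le2^{-L_i/2}$. There is a set $R_1\subseteq R$ with $|R_1|\le k_1$ such that the following holds. For every $t\in\domR^R$, there are values of $G_1,\dots,G_7$ with
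\[
\Big|\sum_{i=1}^7G_{i,j}-t_j\Big|>\delta
\]
for all but at most $4k_8$ rows $j\in R\setminus R_1$.
\end{proposition}

It is important that $k_8$ is much smaller than $\delta m$, and that $R_1$ does not depend on $t$.

\subsection{Making Two Random Sets Almost Disjoint}

\begin{lemma}\label{lem:spread}
Let $\mu$ be a measure of total mass in $[1/2,1]$ on sets $X$ of size at most $2^rk$ in a finite ground set. Let $y_e\in[0,1]$, and suppose that $\mu(S\subseteq X)\le(y/16r)^S$ for all $S$. With probability at least $1-4r2^{-k}$, a $y$-random set $Y$ satisfies $|X\setminus Y|\le k$ for some $X$ in the support of $\mu$.
\end{lemma}
The proof is in Appendix~\ref{app:spread}.

\begin{lemma}\label{lem:two}
Let $X\subseteq R\times\domZ$ be a random set with $|X|\le m$ and $\Pr(S\subseteq X)\le\pi^S$ for all $S$, where $0\le\pi_e\le1/(32r)$. Let $V$ be $(6\eta,p_i,k_i)$-spread for some $i\le7$ and $\eta>0$. Fix $t\in\domR^R$ and put
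\[
X'=\{(j,s)\in R\times\domZ:|s\eta+V_j-t_j|\le3\eta\}.
\]
If $\Ex\sum_{e\in X'}\pi_e\le k_i/(3200r)$, then some values of $X$ and $V$ give $|X\cap X'|\le2k_8$.
\end{lemma}
\begin{proof}
Let $Y'$ be a $32r\pi$-random set, and let $Y$ be a uniformly random subset of $Y'$. Then $Y$ is $16r\pi$-random. By Lemma~\ref{lem:spread}, with probability at least $0.9$ some value of $X$ has $|X\setminus Y|\le k_8$.

We have $\Ex|X'\cap Y'|\le k_i/100$. So with probability at least $0.9$, the set $Y'$ satisfies $\Pr_V(|X'\cap Y'|\le k_i)\ge0.9$. Fix such a $Y'$, and restrict the law of $X'\cap Y'$ to this event. The set $X'$ has at most seven elements in each row. Hence a set $S$ lies in $X'\cap Y'$ with restricted measure at most $p_i^{|S|/7}\le(32r)^{-|S|}$. Apply Lemma~\ref{lem:spread} on the ground set $Y'$, with $y_e=1/2$ and the random set $Y'\setminus Y$. With probability at least $0.9$, some value of $V$ has $|X'\cap Y|\le k_8$.

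Both conclusions hold for some $Y$, and $X\cap X'\subseteq(X\setminus Y)\cup(X'\cap Y)$.\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:avoid}}

Let $A_j=\lfloor G_{1,j}/\delta\rfloor$ and $A=\{(j,A_j):j\in R\}$. All values of $A$ lie in a set $\Omega$ of size at most $3m/\delta$. Put
\[
p=\sqrt{p_1},\quad\beta=\frac{k_1}{2m},\quad q=2^{-12L_6},\quad k_0=\frac{k_5}{12L_6},\quad u=6L_5,\quad\lambda=\frac{k_0q^u}{m}.
\]
Note that $m/k_0\le2^u$.

We will eventually apply Lemma~\ref{lem:two} to a subset of $A$. The weight $\sqrt p$ is too large to be given to all of $\Omega$. Steps 1--3 show that it is needed only on a short list $H$, and that the much smaller weight $\sqrt q$ is enough elsewhere.

\paragraph{Step 1: choosing the list.}
Among all $H,F\subseteq\Omega$ with $|F|\le k_1$, choose a pair that maximizes
\[
\Psi(H,F)=\Ex\big[e^{\beta|A\cap H|}\mathbf 1_{F\subseteq A}\big]\,e^{-\lambda|H|}\,p^{-|F|}.
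\]
We have $\Psi(\emptyset,\emptyset)=1$. Since $G_1$ is spread, $\Psi(H,F)\le e^{\beta m-\lambda|H|}p^{|F|}$. Therefore
\[
|F|\le k_1/2,\qquad|H|\le\beta m/\lambda\le2^{L_6^2}m.
\]
Let $R_1$ be the set of rows that occur in $F$. Let $\mu$ be the law of $A$ reweighted by $e^{\beta|A\cap H|}\mathbf 1_{F\subseteq A}$ and normalized. Comparing $\Psi(H,F)$ with $\Psi(H,F\cup S)$ and with $\Psi(H\cup H',F)$ gives
\begin{align}
\mu(S\subseteq A)&\le p^{|S|}&&\text{if }S\cap F=\emptyset\text{ and }|S|\le k_1/2,\label{eq:weak}\\
\Ex_\mu e^{\beta|A\cap H'|}&\le e^{\lambda|H'|}&&\text{if }H'\subseteq\Omega\setminus H.\label{eq:list}
\end{align}

\paragraph{Step 2: there are few popular sets.}
For $T$ with $\mu(T\subseteq A)>0$, let
\[
H_T=\{e\in\Omega\setminus H:\mu(e\in A\mid T\subseteq A)\ge q^u\}.
\]
Then $|H_T|\le m/q^u$, so $\lambda|H_T|\le k_0$. For an integer $k\in[k_0,k_2]$ put $x_k=3rk/\beta$. By~\eqref{eq:list}, $\mu(|A\cap H_T|>x_k)\le e^{k_0-3rk}$. At most $(e|\Omega|/k)^k\le e^{rk}$ sets $T$ have size at most $k$. So with $\mu$-probability at least $0.99$, the set $A$ is \emph{typical}, meaning that $|A\cap H_T|\le x_k$ for all such $k$ and all $T$ with $|T|\le k$.

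Call $S\subseteq\Omega\setminus H$ \emph{popular} if $k_0\le|S|\le k_2$ and $\mu(S\subseteq A)\ge q^{|S|}$. Let $A$ be typical, and let $e_1,\dots,e_k$ be any ordering of a popular subset of $A$. The conditional probabilities $\mu(e_i\in A\mid e_1,\dots,e_{i-1}\in A)$ have product at least $q^k$. Hence at most $k/u$ of them are below $q^u$. At each of the other positions, $e_i\in A\cap H_{\{e_1,\dots,e_{i-1}\}}$. Since $x_k\ge k_0$, the number of such sequences is at most
\[
2^k\,x_k^k\,(m/k_0)^{k/u}\le(4x_k)^k.
\]
Dividing by $k!$, we find that a typical $A$ contains at most $(33r/\beta)^k$ popular sets of size $k$.

\paragraph{Step 3: selecting the relevant rows.}
Put $b=G_2+G_3$ and
\[
X=\{(j,A_j):j\in R\setminus R_1,\ |\delta A_j+b_j-t_j|\le\gamma_3/2\}.
\]
Fix a typical $A$. Since $G_3$ is spread, $\Ex_b|X|\le mp_3\le k_2/100$. Since $G_2$ is spread, $X$ contains a popular set with probability at most $\sum_{k\ge k_0}(33rp_2/\beta)^k\le1/100$. We can therefore fix $G_2$ and $G_3$ so that, with $\mu$-probability at least $0.9$, we have $|X|\le k_2$ and $X$ contains no popular set. Let $\mu'$ be the restriction of $\mu$ to this event.

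Let $\pi_e=\sqrt p$ for $e\in H$, and $\pi_e=\sqrt q$ otherwise. We claim that
\[
\mu'(S\subseteq X)\le\pi^S/4\qquad\text{whenever }|S|\ge k_5.
\]
By~\eqref{eq:weak} and $|X|\le k_2$, the left side is always at most $p^{|S|}$. If $|S\setminus H|\ge k_0$, it is also at most $q^{|S\setminus H|}$, because $X$ has no popular subset. The geometric mean of these two bounds is $\pi^Sp^{|S\setminus H|/2}$, which is small enough. If $|S\setminus H|<k_0$, then $\pi^S\ge p^{|S|/2}2^{-k_5/2}$, and so $p^{|S|}\le\pi^S(2p)^{|S|/2}$. This proves the claim.

Choose $S^*$ to maximize $\mu'(S\subseteq X)/\pi^S$. The empty set gives at least $0.9$, so $|S^*|<k_5$. Condition $\mu'$ on $S^*\subseteq X$. By maximality, under the resulting probability measure,
\begin{equation}\label{eq:strong}
\Pr(S\subseteq X\setminus S^*)\le\pi^S\qquad\text{for all }S.
\end{equation}

\paragraph{Step 4: the rows of $S^*$.}
Let $R^*$ be the set of rows that occur in $S^*$. The entries $A_j$ with $j\in R^*$ are now fixed. Let $\eta=\gamma_5/10$. Apply Lemma~\ref{lem:two} on $R^*$ to the set $\{(j,\lfloor G_{4,j}/\eta\rfloor):j\in R^*\}$, with all weights equal to $p_4$, with $V=G_5$, and with thresholds $t_j-\delta A_j-b_j$. Its last hypothesis holds because $7k_5p_4\le k_5/(3200r)$. We obtain values of $G_4$ and $G_5$ such that
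\[
|\delta A_j+b_j+G_{4,j}+G_{5,j}-t_j|>2\eta
\]
for all but $2k_8$ rows of $R^*$. Fix these values.

\paragraph{Step 5: the remaining rows.}
Apply Lemma~\ref{lem:two} to $X\setminus S^*$, using~\eqref{eq:strong}, with $V=G_6+G_7$, $\eta=\delta$, $i=6$ and thresholds $t-b-G_4-G_5$. Since $G_7$ is spread, each element lies in $X'$ with probability at most $p_7$. Thus
\[
\Ex\sum_{e\in X'}\pi_e\le7m\sqrt q+|H|p_7\le8m2^{-6L_6}\le k_6/(3200r).
\]
We obtain values of $G_1,G_6,G_7$ such that $|\sum_iG_{i,j}-t_j|>2\delta$ for all but $2k_8$ of the rows that occur in $X\setminus S^*$.

The rows handled in Step 4 keep a margin above $\delta$, since $2\delta+\|G_6+G_7\|_\infty<\gamma_5/5$. So do the rows of $R\setminus R_1$ that do not occur in $X$, since $2\delta+\|G_4+\dots+G_7\|_\infty<\gamma_3/2$. This completes the proof.\qed

\section{The Lower Bound}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Let $\alpha\ge1$ be an integer with $\log^*n\ge C\alpha^2$, for a sufficiently large $C$. By adding neurons we may assume that there are $m=\alpha n$ of them. Let $W$ be the matrix with rows $w_j$, and write $g_j(x)=w_j\cdot x-t_j$, where the $t_j$ are integers. Vectors defined on a subset of the coordinates are extended by zeros.

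\subsection{A Point Close to Few Hyperplanes}

\begin{lemma}\label{lem:deep}
Let $I$ be a set of at least $n/2$ coordinates. Some $x^0\in[-1,1]^I$ satisfies $\sum_jg_j(x^0)^{-2}\le C\alpha^2$.
\end{lemma}
\begin{proof}
Let $K=C_0\alpha$, where $C_0$ is a large even integer. For $i\in I$, let $X_i$ be a sum of $K$ independent uniform signs. Each $\lambda_j=Kg_j(X/K)$ is an even integer. The product $P=\prod_j\lambda_j$ has degree at most $m$ in the $K|I|$ signs.

First, $P$ is not identically zero. Otherwise some nonzero partial product $Q$ would vanish outside a set $\{\lambda_j=0\}$. Every flip changes $\lambda_j$, so $\sum_e\Ex(Q-Q^e)^2=2K|I|\,\Ex Q^2$. This contradicts (F1).

Let $\mu$ be the probability measure proportional to $P^2$. By (F1),
\[
\Ex_\mu\sum_e(1-P^e/P)^2\le4m.
\]
The event that more than half of the $i\in I$ have $|X_i|>K/2$ has uniform probability $\zeta\le2^{|I|}(2e^{-K/8})^{|I|/2}$. By (F1) and Cauchy--Schwarz, its $\mu$-probability is at most $3^m\sqrt\zeta<1/2$. So there is a point with $P\ne0$, with $\sum_e(1-P^e/P)^2\le8m$, and with $|X_i|\le K/2$ for at least $n/4$ indices $i$.

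For each such $i$, at least $K/4$ flips raise $X_i$ by $2$, and at least $K/4$ flips lower it by $2$. Let $r_+$ and $r_-$ be the two corresponding values of $P^e/P$. For some $i$ we have $(1-r_+)^2+(1-r_-)^2\le128\alpha/K\le1/4$. All weights are $\pm1$ and all $|\lambda_j|\ge2$, so
\[
\frac14\le r_+r_-=\prod_j\Big(1-\frac4{\lambda_j^2}\Big)\le\exp\Big(-4\sum_j\lambda_j^{-2}\Big).
\]
Hence $\sum_j\lambda_j^{-2}\le1$, and $x^0=X/K$ works.\qed
\end{proof}

\subsection{Reserving Coordinates}

A \emph{level} is an integer $\ell$ with $2\le\ell\le\frac14\log\log n$. Put $N_\ell=4^{-\ell}n$ and $\sigma_\ell=\sqrt{N_\ell}$, so that $N_\ell\ge n/\sqrt{\log n}$.

Let $a_0$ be a sufficiently large constant multiple of $\alpha$. For an integer $a\ge a_0$, put
\[
\nu=4^{-a},\qquad\Lambda=2^{20a},\qquad M_\ell=\lceil N_\ell/(\Lambda\ell)\rceil.
\]
Let $E$ be the span of the right singular vectors of $W$ whose squared singular value exceeds $2^{5a}n$. The squared singular values sum to $mn$, so $\dim E\le2^{-4a}n$. Let $w_j^\perp$ be the component of $w_j$ orthogonal to $E$. Call row $j$ \emph{free} if $\|w_j^\perp\|_2\ge\nu\sqrt n$. These notions depend on $a$, which will be chosen later.

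A set $D$ of coordinates is \emph{good} for $(a,\ell)$ if the following holds. For every set $S$ of $M_\ell$ free rows and every box $Q\subseteq\domR^S$ of side $\sigma_\ell/\Lambda$, a uniform $z\in\cube D$ satisfies
\begin{equation}\label{eq:good}
\Pr(W_Sz\in Q)\le e^{-M_\ell/\Lambda}.
\end{equation}
Here $W_S$ is the submatrix with rows $S$.

\begin{lemma}\label{lem:groups}
There are disjoint sets $B_\ell$ of coordinates, one for each level, such that $N_\ell/2\le|B_\ell|\le2N_\ell$ and the following holds. For every $a\ge a_0$ and every level $\ell\ge\Lambda$, all but a fraction $e^{-N_\ell/\Lambda}$ of the subsets of $B_\ell$ are good for $(a,\ell)$.
\end{lemma}
\begin{proof}
Assign the coordinates independently, each to $B_\ell$ with probability $4^{-\ell}$. The size bounds hold with probability $1-o(1)$. Fix $a$ and $\ell$, and write $N=N_\ell$, $M=M_\ell$ and $d=2^{-9a-1}M$.

Let $S$ be a set of $M$ free rows, and let $\mathcal L\subseteq\domR^S$ be a subspace of dimension at most $d$. The Gram matrix of the vectors $w_j^\perp$, $j\in S$, has trace at least $\nu^2nM$ and norm at most $2^{5a}n$. It is dominated by $W_SW_S^{\mathrm T}$. So the columns $v_i$ of $W_S$ satisfy
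\[
\sum_i\dist(v_i,\mathcal L)^2\ge\nu^2nM-2^{5a}nd=\nu^2nM/2.
\]
Each term is at most $M$. Hence at least $\nu^2n/4$ columns are \emph{far}, in the sense that $\dist(v_i,\mathcal L)^2\ge\nu^2M/4$.

Let $D$ be a uniformly random subset of the random set $B_\ell$. By Chernoff's bound, $D$ contains at least $\nu^2N/16$ far columns, except with probability $e^{-\nu^2N/64}$. We require this for all $S$ and all $\mathcal L$ spanned by at most $d$ columns of $W_S$. There are at most $(em/M)^{2M}\le e^{CM\ell}\le e^{CN/\Lambda}$ such pairs, so the requirement fails with probability at most $e^{-\nu^2N/100}$. By Markov's inequality, except with probability $e^{-\nu^2N/200}$ it fails for at most a fraction $e^{-\nu^2N/200}\le e^{-N/\Lambda}$ of the subsets of $B_\ell$. A union bound covers all pairs $(a,\ell)$.

It remains to see that a set $D$ meeting the requirement is good. Let $k=\lfloor d/2\rfloor$, and let $s_i$ be the singular values of the submatrix with rows $S$ and columns $D$. By (F4), $\sum_{i>k}s_i^2\ge\nu^4NM/128$. There are at most $M$ singular values, so $s_k^2\ge\nu^4N/128$. Let $\Pi$ project onto the first $k$ right singular vectors. For a point $y$ that depends on $Q$ but not on $z$, the event $W_Sz\in Q$ implies
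\[
\|\Pi z-y\|_2^2\le\frac{MN}{\Lambda^2s_k^2}\le\frac{128M}{\Lambda^2\nu^4}<\frac k4.
\]
By (F5), this has probability at most $2e^{-ck}\le e^{-M/\Lambda}$.\qed
\end{proof}

\subsection{Choosing the Scales}

Fix the sets $B_\ell$. They cover at most $n/6$ coordinates. Apply Lemma~\ref{lem:deep} to the remaining coordinates, and let $\rho_j=|g_j(x^0)|$. Define
\[
\theta_{j\ell}=\min\Big(\frac{\sigma_\ell}{\rho_j},\frac{\rho_j}{\sigma_\ell}\Big),\qquad\kappa_\ell=\sum_j\rho_j^{-2}\theta_{j\ell}.
\]
Thus $\kappa_\ell$ measures how many hyperplanes pass at distance about $\sigma_\ell$ from $x^0$, relative to $N_\ell$. Summing geometric series gives
\begin{equation}\label{eq:sums}
\sum_\ell\sqrt{\theta_{j\ell}}\le7,\qquad\sum_\ell\kappa_\ell\le C\alpha^2.
\end{equation}

Let $\varepsilon<1$ be the small absolute constant required in Lemma~\ref{lem:round} below. Define $a_{h+1}=2^{2^{2^{2^{a_h}}}}$. Since $\log^*n\ge C\alpha^2$ with $C$ large, \eqref{eq:sums} yields an interval of levels $[a_h,a_{h+1})$ on which $\sum\kappa_\ell\le\varepsilon$. Fix $a=a_h$, which also fixes $\Lambda$, $E$ and the free rows.

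Next consider the $\Lambda^3$ intervals $[L,L^{5^8})$ with $L=\Lambda^{3\cdot5^{8s}}$ and $0\le s<\Lambda^3$. They are disjoint and lie in $[a_h,a_{h+1})$. Fix $L$ such that
\begin{equation}\label{eq:sparse}
\sum_{L\le\ell<L^{5^8}}\kappa_\ell\le\Lambda^{-3}.
\end{equation}
We use the parameters of Section~\ref{sec:avoid} for this $L$, and put $f=L_8$. The assumptions $n\ge2^r$ and $m\le Ln$ of that section hold. Each row with $\sigma_f<\rho_j\le\sigma_a$ has $\theta_{j\ell}\ge1/2$ for some $\ell\in[a,f]$. Hence
\begin{equation}\label{eq:gap}
\sum_{j:\ \sigma_f<\rho_j\le\sigma_a}\rho_j^{-2}\le2\varepsilon.
\end{equation}

\subsection{Constructing the Perturbations}

Call a level $\ell\ge L$ \emph{sparse} if $\kappa_\ell\le4/(\Lambda^3\ell)$. By~\eqref{eq:sparse}, at least half of the levels in each interval $[L_i,2L_i)$, $i\le7$, are sparse.

\begin{lemma}\label{lem:pert}
For each sparse level $\ell$ there are a set $D_\ell\subseteq B_\ell$, a set $S_\ell$ of fewer than $M_\ell$ rows, and a random vector $z_\ell\in\cube{D_\ell}$ with the following properties.
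\begin{enumerate}
\item[(i)] For all rows $j$, $|w_j\cdot z_\ell|\le\Delta_j:=\min\big(\rho_j\sqrt{\theta_{j\ell}}/28,\ \ell\sigma_\ell\big)$.
\item[(ii)] On the free rows outside $S_\ell$, the vector $Wz_\ell$ is $(\sigma_\ell/\Lambda,\ e^{-1/(4\Lambda)},\ M_\ell)$-spread.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the subscript $\ell$. For uniform $\xi\in\cube B$, record the integer nearest to $w_j\cdot\xi/(2\Delta_j)$ for every $j$. By (F2), the $j$th entry has entropy at most $Ce^{-c\ell^2}$ plus either $C(\sigma/\rho_j)^3$, if $\rho_j\ge\sigma$, or $C\sigma/\rho_j$, if $\rho_j<\sigma$. In both cases the second term equals $CN\rho_j^{-2}\theta_j$. So the whole record has entropy
\[
h\le Cme^{-c\ell^2}+CN\kappa\le M/(8\Lambda).
\]
Two independent samples $\xi,\xi'$ have the same record with probability at least $e^{-h}$. In that case $z=(\xi-\xi')/2$ satisfies (i). The support of $z$ is a uniform subset of $B$, and given the support its signs are uniform. The support fails to be good with probability at most $e^{-N/\Lambda}\le e^{-h}/2$. Hence there is a good $D$ for which the set $Z\subseteq\cube D$ of vectors satisfying (i) has density at least $e^{-h}/2\ge e^{-M/(4\Lambda)}$.

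Among all sets $S$ of at most $2M$ free rows and all boxes $Q$ of side $\sigma/\Lambda$, maximize
\[
\Pr(z\in Z,\ W_Sz\in Q)\,e^{|S|/(4\Lambda)},
\]
where $z$ is uniform in $\cube D$. The empty set gives at least $e^{-M/(4\Lambda)}$. By~\eqref{eq:good}, a set with $|S|\ge M$ gives at most $e^{-M/(2\Lambda)}$. So a maximizer has $|S|<M$. Let $S_\ell$ be this set, and let $z_\ell$ be $z$ conditioned on the corresponding event. Property (ii) follows from maximality.\qed
\end{proof}

For $i=1,\dots,7$, choose at least $L_i/(8\log L_i)$ sparse levels in $[L_i,2L_i)$, any two of which differ by at least $3\log L_i$. Take the vectors $z_\ell$ of all chosen levels to be independent. Let $R$ be the set of free rows that satisfy $\rho_j>\sigma_a$ and lie in no $S_\ell$. Define $G_i\in\domR^R$ by
\[
G_{i,j}=n^{-1/2}\sum_\ell w_j\cdot z_\ell,
\]
where the sum runs over the chosen levels in $[L_i,2L_i)$.

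\begin{lemma}
The vectors $G_1,\dots,G_7$ satisfy the hypotheses of Proposition~\ref{prop:avoid}.
\end{lemma}
\begin{proof}
By (i), $\|G_i\|_\infty\le4L_i2^{-L_i}\le2^{-L_i/2}$. Let $S\subseteq R$ with $|S|\le k_i$, so that $|S|\le M_\ell$ for each level $\ell$ used in $G_i$. Suppose that $\sqrt n\,G_i$, restricted to $S$, lies in a given box of side $\gamma_i\sqrt n$.

For each level $\ell$ used, $\gamma_i\sqrt n\le\sigma_\ell/(2\Lambda)$. The levels after $\ell$ contribute at most $4\sigma_\ell/L_i^2\le\sigma_\ell/(4\Lambda)$ to each entry. So the partial sum up to level $\ell$ lies in a fixed box of side $\sigma_\ell/\Lambda$. Given the earlier levels, this has probability at most $e^{-|S|/(4\Lambda)}$, by (ii). Multiplying over the levels and using $L_i\ge\Lambda^3$, we get the bound
\[
\exp\big(-|S|L_i/(32\Lambda\log L_i)\big)\le p_i^{|S|}.\tag*{\qed}
\]
\end{proof}

\subsection{Completing the Proof}

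Let $R_1$ be the set given by Proposition~\ref{prop:avoid}. Let $J$ be the set of coordinates outside $B_f$ and outside the chosen sets $D_\ell$. It contains the support of $x^0$.

\begin{lemma}\label{lem:round}
If $\varepsilon$ is a sufficiently small absolute constant, then some $z^0\in\cube J$ satisfies $|w_j\cdot(z^0-x^0)|\le\rho_j/4$ for every row $j\notin R\setminus R_1$ with $\rho_j>\sigma_f$.
\end{lemma}
The proof, an iteration of (F3), is in Appendix~\ref{app:round}.

Apply Proposition~\ref{prop:avoid} with thresholds $(t_j-w_j\cdot z^0)/\sqrt n$, and fix values of the $z_\ell$ that realize its conclusion. The point $y=z^0+\sum_\ell z_\ell$ is zero on $B_f$ and equals $\pm1$ on every other coordinate. It has two properties.
\begin{itemize}
\item All but $4k_8$ rows of $R\setminus R_1$ satisfy $|g_j(y)|>\delta\sqrt n\ge f\sigma_f$.
\item Every row $j\notin R\setminus R_1$ with $\rho_j>\sigma_f$ satisfies $|g_j(y)|\ge\rho_j/2$. This follows from Lemma~\ref{lem:round}, Lemma~\ref{lem:pert}(i) and~\eqref{eq:sums}.
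\end{itemize}

Complete $y$ by uniformly random signs on $B_f$. By (F2), the output of a neuron $j\notin R\setminus R_1$ has entropy at most
\[
C\min\big(1,(\sigma_f/\rho_j)^3\big)\le CN_f\rho_j^{-2}\theta_{jf}.
\]
Apart from the $4k_8$ exceptions, each neuron in $R\setminus R_1$ has entropy at most $Ce^{-cf^2}$. By~\eqref{eq:sparse}, the output of the whole block therefore has entropy at most
\[
CN_f\kappa_f+Cme^{-cf^2}+4k_8\le N_f/10.
\]
Some output thus has probability at least $e^{-N_f/10}$. Its cell contains at least $2^{N_f/2}e^{-N_f/10}\ge2^{n/\log n}$ points. Taking $\alpha$ to be a small constant multiple of $\sqrt{\log^*n}$, rounded up, proves Theorem~\ref{thm:lower}.\qed

\section{BNN Synthesis at Near-Linear Width}\label{sec:upper}

We prove Theorem~\ref{thm:upper} in two steps.

\subsection{An Injective First Block}

Let $d\le n$ be a power of two. We separate the pairs whose Hamming distance lies in $[d,2d)$. Put $h=d\ln(en/d)\le n$, and take $k=\lceil Ch\rceil$ independent uniform vectors $w\in\cube n$.

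At most $e^{3h}$ vectors $v\in\{0,\pm1\}^n$ have support size in $[d,2d)$. For each of them, the Paley--Zygmund inequality gives $\Pr(|w\cdot v|\ge\sqrt d/2)\ge3/16$. By Chernoff's bound and a union bound, with probability at least $0.9$ every such $v$ has $|w\cdot v|\ge\sqrt d/2$ for at least $k/8$ of the vectors $w$.

Since $k=O(n)$, with probability at least $0.9$ the matrix formed by these vectors has norm $O(\sqrt n)$. Then, for some $T=O(n/\sqrt k)$, every $x\in\cube n$ has $|w\cdot x|>T$ for at most $k/10$ of them. Fix vectors with both properties.

Let $x,x'$ be at distance in $[d,2d)$, and take $v=(x-x')/2$. Some chosen $w$ satisfies both $|w\cdot x|\le T$ and $|w\cdot x-w\cdot x'|\ge\sqrt d$. So it suffices to use, for each $w$, the multiples of $\sqrt d/2$ in $[-T-\sqrt d,T+\sqrt d]$ as thresholds. This takes
\[
O(kT/\sqrt d+k)=O\big(n\sqrt{\ln(en/d)}\big)
\]
neurons. Summing over $d$ gives an injective block with $s=O(n\log^{3/2}n)$ neurons.

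\subsection{The Remaining Blocks}

First allow the weight $0$ after the first block. List the $2^n$ inputs. Each of the next $2^n$ blocks copies the $s$-bit code, and uses one more neuron to test whether this is the code of the next input on the list. Each also holds $n'$ accumulators, initially $-1$. An accumulator is set to $1$ when the previous test succeeded and the corresponding output bit of the tested input is $1$. Otherwise it is copied. This update is a disjunction or a copy, so it is a threshold function. A last block performs the final update and outputs the accumulators. The width is $s+n'+1$. If zero weights are also allowed in the first block, the input itself serves as the code, and $s=n$.

To remove the zero weights, accompany each hidden neuron $u$ by its negation $-u$. Replace a weight $\omega=\pm1$ on $u$ by the weights $(\omega,-\omega)$ on $(u,-u)$. Replace the weight $0$ by $(1,1)$. This doubles every weighted sum, so we double the thresholds. The result is a BNN of width $2(s+n'+1)$.\qed

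\section{Conclusion}\label{sec:con}

For fully connected BNNs on $n$ binary inputs, the least width at which all Boolean functions can be computed exactly lies between $\Omega(n\sqrt{\log^*n})$ and $O(n\log^{3/2}n)$. Thus the dimensions found by solving a specification over arbitrary Boolean blocks can be too small by an unbounded factor, and extra depth does not make up for this. Section~\ref{sec:upper} shows that the first block is the only obstacle.

The exact order remains open. The iterated logarithm comes from passing through $O(\alpha^2)$ ranges of scales, each exponentially longer than the last, to find one with few hyperplanes. An argument that handled many crowded scales at once might avoid this loss.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:spread}}\label{app:spread}

Discard the elements with $y_e=0$, which occur in no set of the support, and put $v=y/r$. We describe one round. It starts from a measure $\mu$ of mass at most $1$, on sets of size at most $2h$, with $\mu(S\subseteq X)\le(v/16)^S$ for all $S$.

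Take $X$ according to $\mu$ and an independent $v$-random set $U$. Let $Z=X\cup U$ and
\[
\Phi(Z)=\sum_{X'\subseteq Z}\mu(X')/v^{X'}.
\]
Given $Z$, draw $X'\subseteq Z$ with probability $\mu(X')/(v^{X'}\Phi(Z))$.

The measure of $Z$ has density $\Phi$ with respect to the law of $U$. So the event $\Phi(Z)\le2^{-h}$ has measure at most $2^{-h}$. For fixed $X$ and $X'$ we have $\Pr(X'\subseteq X\cup U)=v^{X'\setminus X}$. Hence the event that $\Phi(Z)>2^{-h}$ and $|X\cap X'|>h$ has measure at most
\[
2^h\sum_X\mu(X)\sum_{S\subseteq X,\ |S|>h}\frac{\mu(S\subseteq X')}{v^S}\le2^h\,4^h\,16^{-h}=2^{-h}.
\]

Given $U$, let the new measure be that of $X'\setminus U$, restricted to the event $|X\cap X'|\le h$. We have $X'\setminus U\subseteq X\cap X'\subseteq X$, and $X$ is independent of $U$. So the new measure satisfies the same hypothesis, and its sets have size at most $h$. The expected loss of mass is at most $2^{1-h}$.

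Perform $r$ rounds, with $h=2^{r-1}k,\dots,2k,k$ and independent sets $U_1,\dots,U_r$. The expected total loss is at most $2r2^{-k}$. So some mass remains with probability at least $1-4r2^{-k}$. Every remaining set has size at most $k$ and equals $X\setminus\bigcup_iU_i$ for some $X$ in the original support. Finally, $\bigcup_iU_i$ can be coupled to lie inside a $y$-random set.\qed

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

The rows in question form two classes. Let $P_2$ consist of the rows with $\rho_j>\sigma_a$ that are not free, and let $P_1$ consist of the others. A row of $P_1$ either appears in~\eqref{eq:gap}, or has $\rho_j>\sigma_a$ and lies in $R_1$ or in some $S_\ell$. There are at most $2N_L$ rows of the second kind. Hence
\[
\sum_{j\in P_1}\rho_j^{-2}\le2\varepsilon+2\cdot4^{a-L}\le3\varepsilon.
\]

Starting from $x^0$, apply (F3) repeatedly to the coordinates of $J$ that are not yet $\pm1$. Their number $N$ at least halves in each round. Call a round \emph{early} if $N\ge48\cdot2^{-4a}n$. We impose three families of constraints, with all vectors restricted to these $N$ coordinates.
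\begin{enumerate}
\item For $j\in P_1$, use $w_j$ with $c_j=4\sqrt{\max(0,\ln(144\varepsilon\rho_j^2/N))}$.
\item In early rounds, use a basis of $E$ with coefficients $0$.
\item For $j\in P_2$, use $w_j^\perp$ in early rounds and $w_j$ in later rounds, with $c_j=4\sqrt{\ln(48m/N)}$.
\end{enumerate}
Each family contributes at most $N/48$ to the sum in (F3). We stop when $N\le n^{1/4}$ and round the remaining coordinates arbitrarily. This last step changes each $g_j$ by at most $2n^{1/4}\le\sigma_f/8\le\rho_j/8$.

A row $j\in P_1$ moves only in rounds with $N<144\varepsilon\rho_j^2$, and then by at most $4\sqrt{N\ln(144\varepsilon\rho_j^2/N)}$. These amounts sum to at most $C\sqrt\varepsilon\rho_j$, which is at most $\rho_j/8$ for small $\varepsilon$.

Now let $j\in P_2$. There are at most $4a$ early rounds. In each of them the step is orthogonal to $E$, so $g_j$ moves by at most $c_j\|w_j^\perp\|_2\le C4^{-a}\sqrt{an}$. The later rounds contribute at most $C4^{-a}\sqrt{an}$ in total. The sum is at most $Ca^{3/2}4^{-a}\sqrt n\le\sigma_a/8\le\rho_j/8$.\qed

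\end{document}
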